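# A Curse of Dimensionality in Membership Inference along the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

If every model in a regularization sweep resists membership inference, does the sweep? We study an adversary who submits one input to $K$ ridge logistic regression models trained on the same data with different penalties, in the high-dimensional bi-level ensemble of Tan et al. (2023). We first show that for isotropic features the leakage, measured by Kullback–Leibler divergence, is *exactly additive* over the models, however close their penalties are. We then show that at every width, finitely many models from any interval of penalties give an advantage arbitrarily close to one. Finally, we find a sharp threshold for the number of models required. With $N$ samples per informative feature and penalties of order $\mu$, where $1\ll\mu\ll N$, the advantage tends to one exactly when the models have many more parameters than samples and $\mu\ll N^{1-1/(2K)}$. In particular, two wide models can each be asymptotically Bayes-optimal and private while a weighted difference of their outputs identifies members. No fixed number of narrow models does so.

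## 1 INTRODUCTION

Regularization is a standard defense against *membership inference* (MI), the task of deciding whether a given example was used to train a model. Tan et al. (2023) sweep the regularization strength for models of several widths and compare the resulting privacy–utility curves. At low test error the wider models have the better curves. They call this a blessing of dimensionality, and suggest considering wide models whose regularization is tuned to the desired level of privacy.

Each point on such a curve describes one model in isolation. Yet a sweep produces many models from the same data, and several may be exposed, for example in an A/B test or when a deployed model is retuned. How much does an adversary learn by sending the same input to several points of the regularization path?

Nearby penalties give almost identical predictions, so one might expect the extra models to be redundant. We show that they are not. Comparing two models can cancel the fluctuations that hide a training point while preserving that point's own contribution. We make three contributions:

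1. We compute the leakage of any finite set of models on the path. For isotropic features, **leakage is exactly additive**. With $p$ parameters and $n$ samples, each distinct penalty contributes at least $p/(2n)$ nats (Theorem 1).
2. We prove that **every interval of the path determines membership**, at every width and regularization strength (Theorem 2).
3. We find a **sharp threshold for the number of models needed**. It exhibits a curse of dimensionality: two wide models can reveal what no fixed number of narrow models can (Theorem 3).

**Related Work.** Tan et al. (2022, 2023) and Dorseuil et al. (2026) characterize optimal black-box attacks on a single linear model. The ratio of dimension to sample size already governs MI against a sample mean (Sankararaman et al., 2009).

Access to several models is known to help an adversary. Jagielski et al. (2022) and Michel et al. (2026) study models that are updated as new data arrive, and the former use differences of scores. Other attacks use ensembles (Rezaei et al., 2021), loss trajectories (Liu et al., 2022), or models trained on one dataset for different tasks (Huang et al., 2026). Composition theorems for differential privacy (Kairouz et al., 2015) apply to releases with fresh randomness. Here the data and task are fixed, training is deterministic, and only one scalar changes. To our knowledge, neither the exact leakage nor a threshold in the number of models was known in this setting.

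Our starting point is the leave-one-out description of training predictions (El Karoui et al., 2013; Sur and Candès, 2019), which Tan et al. (2023) apply to MI using the equations of Salehi et al. (2019). Joint limits for several estimators have been derived by Loureiro et al. (2022) and Bellec and Koriyama (2024). Proposition 1 is a result of that type. We prove it in full because we need it conditionally on the target point and with a nonsingular covariance. Our contribution lies in the three theorems that follow it.

## 2 THEORETICAL FOUNDATIONS OF INFERENCE ALONG A PATH

### 2.1 The Bi-level Ensemble and the Adversary

Features have a *head* of $d$ coordinates with total variance $1$ and a *tail* of $p-d$ coordinates with total variance $\eta>0$:
$$
x\sim\mathcal N(0,S),\qquad S=\operatorname{diag}\Big(\tfrac1d I_d,\ \tfrac{\eta}{p-d}I_{p-d}\Big).
$$
The vector $\beta^*$ is supported on the head, and $\|\beta^*\|^2/d\to\sigma_\beta^2>0$. Let $\rho(u)=\log(1+e^u)$. Labels $y\in\{0,1\}$ satisfy $\Pr(y=1\mid x)=\rho'(x^\top\beta^*)$. With $\ell(y,u)=\rho(u)-yu$, the regularization path is
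$$
\hat\beta(\mu)=\arg\min_\beta\ \sum_{i=1}^n\ell(y_i,x_i^\top\beta)+\frac\mu2\|\beta\|^2 .
$$
In the notation of Tan et al. (2023), $\mu=\lambda n/p$.

We let $n\to\infty$ with $d/n\to\kappa_1$ and $(p-d)/n\to\kappa_2$, both in $(0,\infty)$. Write
$$
\kappa=\kappa_1+\kappa_2=\lim p/n,\qquad N=1/\kappa_1=\lim n/d,\qquad s_1=N,\qquad s_2=\eta/\kappa_2 .
$$
The two eigenvalues of $S$ are asymptotic to $s_1/n$ and $s_2/n$. The case $s_1=s_2$ is logistic regression with *isotropic* features.

**Experiment 1.** Fix distinct penalties $\mu_1,\dots,\mu_K>0$ and a precision $\tau>0$.

1. Sample $n$ training points and compute $\hat\beta_k=\hat\beta(\mu_k)$ for each $k$.
2. Sample a fair bit $m$. If $m=1$, let $(x,y)$ be a uniformly chosen training point. If $m=0$, let it be a fresh point.
3. Give the adversary $(x,y)$ and the outputs $f_k=x^\top\hat\beta_k$, each perturbed by independent $\mathcal N(0,\tau^2)$ noise. The adversary guesses $m$.

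The adversary may know the data distribution and the penalties. Following Yeom et al. (2018), its advantage is its true positive rate minus its false positive rate.

**Definition 1.** Let $\mathrm{Adv}_{n,\tau}$ be the largest advantage in Experiment 1. The *path advantage* is
$$
\mathrm{Adv}(\mu_1,\dots,\mu_K)=\lim_{\tau\downarrow0}\lim_{n\to\infty}\mathrm{Adv}_{n,\tau}.
$$

This order of limits excludes attacks that need more digits of the outputs as $n$ grows.

### 2.2 The Joint Output Distribution

For $\gamma\ge0$, define the proximal map and its residual by
$$
T_\gamma(y,u)=\arg\min_v\Big\{\gamma\,\ell(y,v)+\tfrac12(v-u)^2\Big\},\qquad h_\gamma(y,u)=\rho'(T_\gamma(y,u))-y .
$$
Let $Z\sim\mathcal N(0,\sigma_\beta^2)$ and $Y\mid Z\sim\mathrm{Bernoulli}(\rho'(Z))$. Given $\alpha\in\mathbb R^K$, $\gamma\in[0,\infty)^K$ and a matrix $C\succeq0$, let $G\sim\mathcal N(0,C)$ be independent of $(Z,Y)$, and set
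$$
U_k=\alpha_kZ+G_k,\qquad H_k=h_{\gamma_k}(Y,U_k),\qquad D_k=\rho''(T_{\gamma_k}(Y,U_k)),
$$
$$
a_k=\mathbb E\frac{D_k}{1+\gamma_kD_k},\qquad r_{bk}=\frac{s_b}{\mu_k+s_ba_k}\quad(b=1,2),\qquad M_{kl}=\mathbb E[H_kH_l].
$$
Consider the system
$$
\mu_k\sigma_\beta^2\alpha_k=-N\,\mathbb E[ZH_k],\qquad
\gamma_k=\sum_b\kappa_br_{bk},\qquad
C_{kl}=M_{kl}\sum_b\kappa_br_{bk}r_{bl}. \tag{1}
$$

**Proposition 1.** *System (1) has a unique solution. It satisfies $0<\alpha_k\le N/(2\mu_k)$ and $C\succ0$, and $(\alpha_k,\gamma_k,C_{kk})$ depends on the penalties only through $\mu_k$. Let $P^0_z=\mathcal N(\alpha z,C)$, and let $P^1_{z,y}$ be its image under $u\mapsto(T_{\gamma_k}(y,u_k))_{k\le K}$. Then*
$$
\mathrm{Adv}(\mu_1,\dots,\mu_K)=\mathbb E\,\mathrm{TV}(P^1_{Z,Y},P^0_Z).
$$
*The test error of model $k$ converges in probability to $\Pr(\mathbf 1\{U_k>0\}\ne Y)$.*

The proof is in Appendix C. Thus $P^0_z$ and $P^1_{z,y}$ are the limiting output laws for a non-member and a member with $x^\top\beta^*=z$. We also measure their separation by the *leakage*
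$$
L(\mu_1,\dots,\mu_K)=\mathbb E\,\mathrm{KL}(P^1_{Z,Y}\,\|\,P^0_Z).
$$
The inequalities of Pinsker and of Bretagnolle and Huber give
$$
\mathrm{Adv}\le\sqrt{L/2},\qquad 1-\mathrm{Adv}\ge\tfrac12e^{-L}. \tag{2}
$$

## 3 LEAKAGE ACCUMULATES ALONG THE PATH

The proofs for this section are in Appendix D.

### 3.1 Exact Additivity

Let $\Gamma=\operatorname{diag}(\gamma)$ and
$$
J_k=\mathbb E\Big[\log(1+\gamma_kD_k)-\frac{\gamma_kD_k}{1+\gamma_kD_k}\Big].
$$

**Theorem 1.** *For any distinct penalties, $0\le J_k\le\gamma_k^2/32$ and*
$$
L(\mu_1,\dots,\mu_K)=\frac12\operatorname{tr}(C^{-1}\Gamma M\Gamma)+\sum_kJ_k\ \le\ \frac{K\kappa}2+\sum_kJ_k. \tag{3}
$$
*For isotropic features equality holds, and so*
$$
L(\mu_1,\dots,\mu_K)=\sum_{k=1}^KL(\mu_k),\qquad L(\mu_k)=\frac\kappa2+J_k .
$$

Additivity is what one expects of independent observations. Here it holds for almost perfectly correlated ones: the penalties $\mu$ and $1.000001\mu$ leak as much as if the two models shared no training point except the target.

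The reason is that isotropy gives $\Gamma M\Gamma=\kappa C$. In *every* linear combination of the outputs, the mean squared shift caused by membership is $\kappa$ times the noise variance. Subtracting nearby models shrinks the shift and the noise equally.

### 3.2 Perfect Inference from Any Interval

A large divergence can come from rare events, so Theorem 1 does not by itself give a reliable attack. The next theorem does, and it needs no isotropy.

**Theorem 2.** *Fix the ensemble and $0<\mu_-<\mu_+<\infty$. There are constants $c_1,c_2>0$ such that, for every $K$ and all distinct $\mu_1,\dots,\mu_K\in[\mu_-,\mu_+]$,*
$$
\mathrm{Adv}(\mu_1,\dots,\mu_K)\ge1-c_1e^{-c_2\log^2K}.
$$

The bound does not depend on the spacing of the penalties. It also covers intervals in which every single model is very private. Indeed, $\gamma_k\le(1+\eta)/\mu_k$, so by (2) and (3) the single-model advantage is small whenever $\kappa$ is small and $\mu_-$ is large.

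The mechanism is loss of volume. Membership contracts each output by a factor $1/(1+\gamma_kD_k)$. The non-member law is very thin in most directions, but it is full-dimensional, so the $K$ contractions multiply.

## 4 A CURSE OF DIMENSIONALITY: WHEN TWO MODELS SUFFICE

We now ask how the required number of models depends on width. We consider a sequence of the limiting problems of Section 2 in which the number $N$ of samples per head feature grows. The width $\kappa$ may vary arbitrarily along the sequence.

**Theorem 3.** *Fix $\sigma_\beta$, $\eta$, $K\ge1$ and distinct $\zeta_1,\dots,\zeta_K>0$. Let $N\to\infty$ and $\mu_k=\zeta_k\mu$, where $\mu\to\infty$ and $\mu/N\to0$. Put*
$$
\Lambda=\min\Big\{\kappa,\ \frac{N^{2K-1}}{\mu^{2K}}\Big\}.
$$
*Then:*

*(a) The test error of each model tends to the Bayes error.*

*(b) $\mathrm{Adv}(\mu_1,\dots,\mu_K)\to0$ if and only if $\Lambda\to0$.*

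*(c) $\mathrm{Adv}(\mu_1,\dots,\mu_K)\to1$ if and only if $\Lambda\to\infty$.*

The proof is in Appendix E. Call the models *narrow* if $\kappa\to0$, as happens for any fixed $p/d$, and *wide* if $\kappa\to\infty$.

**Corollary 1.** *Let $\mu=N^\omega$ with $0<\omega<1$. Any fixed number of narrow models has advantage tending to $0$. For wide models,*
$$
\mathrm{Adv}\to\begin{cases}0&\text{if }K<\dfrac1{2(1-\omega)},\\[3mm]1&\text{if }K>\dfrac1{2(1-\omega)}.\end{cases}
$$
*In particular, for wide models with $1/2<\omega<3/4$,*
$$
\mathrm{Adv}(\mu)\to0,\qquad\mathrm{Adv}(2\mu)\to0,\qquad\mathrm{Adv}(\mu,2\mu)\to1 .
$$

The attack is explicit. In the last case,
$$
\mu\Big(\frac{f_1}{\alpha_1}-\frac{f_2}{\alpha_2}\Big)=
\begin{cases}\frac\eta2\big(y-\rho'(x^\top\beta^*)\big)+o_P(1)&\text{for a member},\\ o_P(1)&\text{for a non-member}.\end{cases}
$$
Computing this score requires only the penalty and the two scale factors. It uses neither $\beta^*$ nor the label. Its magnitude reveals membership, and its sign reveals a member's training label.

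**Theoretical Insights.** A wide tail stores each training residual and adds about $\eta/\mu$ times that residual to the point's own prediction. In one model, this term is hidden by head fluctuations of size $N^{-1/2}$ once $\mu\gg\sqrt N$. The head fluctuations, however, are approximately a smooth function of $\mu/N$. A divided difference over $K$ penalties, as in Richardson extrapolation, reduces them to about $N^{-1/2}(\mu/N)^{K-1}$. The tail term has a pole at $\mu=0$ and remains of order $1/\mu$. These sizes cross at $\mu=N^{1-1/(2K)}$.

Width does help accuracy in this regime. For $\mu$ at least of order $\sqrt N$, the prediction variance $C_{kk}$ of a wide model is asymptotically $\phi$ times smaller than that of a narrow model with $p/d=\phi$ (Appendix E.4). But suppose that a wide model is tuned, within $1\ll\mu\ll N$, to a fixed advantage in $(0,1)$. Theorem 3 with $K=1$ forces $\mu\asymp\sqrt N$. Releasing one further model with *twice* the regularization then drives the advantage to one.

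## 5 DISCUSSION

The privacy of a regularization path cannot be read from the privacy–utility curve of its models. For isotropic features the leakages add. For wide bi-level features even their sum is misleading: the individual leakages can vanish while that of a pair diverges. The blessing of dimensionality of Tan et al. (2023) is therefore a statement about a single release, and audits should treat models trained on the same data jointly.

Two questions remain open. The first is the true decay rate of $1-\mathrm{Adv}$ in Theorem 2, which by (2) and (3) is no faster than exponential in $K$. The second is whether the threshold of Theorem 3 has a counterpart for early-stopped neural networks.

## A Limitations and Considerations

The results concern Gaussian features and ridge penalties. The limit $n\to\infty$ is always taken before any limit in $K$ or $N$, and we give no finite-sample rates.

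The attacks need accurate outputs. The required precision does not depend on $n$, but it becomes finer as the penalties approach each other. In Theorem 3, the attack tolerates output errors of size $o(1/\mu)$. Conversely, the member and non-member outputs can be coupled within distance $\|\gamma\|=O(1/\mu)$. Independent output noise of size $\tau$ therefore limits the advantage to $O(1/(\mu\tau))$. This is an inexpensive defense, provided the noise cannot be averaged away by further queries.

## B Background material

For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. For a matrix, it denotes the operator norm.

The optimality condition for the proximal map gives
$$
T_\gamma=u-\gamma h_\gamma,\qquad
\partial_uT_\gamma=\frac1{1+\gamma\rho''(T_\gamma)},\qquad
\partial_uh_\gamma=\frac{\rho''(T_\gamma)}{1+\gamma\rho''(T_\gamma)} .
$$
Moreover, $-1<h_\gamma(1,u)<0<h_\gamma(0,u)<1$ and $\frac14e^{-|u|}\le\rho''(u)\le\frac14$. Every derivative of $\rho'$ is bounded.

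We use two standard Gaussian identities for smooth functions with bounded derivatives. Stein's lemma states that $\mathbb E[Gg(G)]=C\,\mathbb E\nabla g(G)$ for $G\sim\mathcal N(0,C)$. Price's formula states that, for $k\ne l$ and fixed variances,
$$
\frac{\partial}{\partial C_{kl}}\mathbb E[g_1(G_k)g_2(G_l)]=\mathbb E[g_1'(G_k)g_2'(G_l)].
$$

Finally, the last equation of (1) is equivalent to
$$
c^\top Cc=\sum_{b=1}^2\kappa_b\Big\|\sum_kc_kr_{bk}H_k\Big\|^2\qquad\text{for all }c\in\mathbb R^K. \tag{4}
$$

## C Leave-two-out analysis: proof of Proposition 1

### C.1 Uniqueness

We identify the equations for a single model with a convex program on a Hilbert space, a device also used by Montanari et al. (2019). Fix $k$ and drop it from the notation. Let $W_1,W_2$ be independent standard normal variables, independent of $(Z,Y)$. Over $(\alpha,\sigma_1,\sigma_2,V)\in\mathbb R^3\times L^2$, consider
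$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\,\ell\Big(Y,\alpha Z+\sum_b\sigma_bW_b+V\Big)+\frac\mu2\Big(\frac{\sigma_\beta^2\alpha^2}N+\sum_b\frac{\sigma_b^2}{s_b}\Big)\\
\text{subject to}\quad&\|V\|\le\sum_b\sqrt{\kappa_b}\,\sigma_b .
\end{aligned}\tag{5}
$$
The objective is strictly convex and the feasible set is convex.

Given a solution of (1), put $\sigma_b=\sqrt{\kappa_b}\,r_b\|H\|$, realize $G$ as $\sum_b\sigma_bW_b$, and put $V=-\gamma H$. The constraint then holds with equality. With Lagrange multiplier $\|H\|$, the derivatives of the Lagrangian in $V$, $\alpha$ and $\sigma_b$ are
$$
H+\|H\|\frac V{\|V\|},\qquad
\mathbb E[ZH]+\frac{\mu\sigma_\beta^2\alpha}N,\qquad
\sigma_b\Big(a+\frac\mu{s_b}\Big)-\sqrt{\kappa_b}\,\|H\|,
$$
where the last uses Stein's lemma. All three vanish, so this point is the unique minimizer of (5). The minimizer determines $H$, as the derivative of the loss, and then $\gamma=\|V\|/\|H\|$. Hence $(\alpha_k,\gamma_k,C_{kk})$ is unique and depends only on $\mu_k$.

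For $k\ne l$ we use a contraction, as do Bellec and Koriyama (2024). Let $R_{kl}=\sum_b\kappa_br_{bk}r_{bl}$ and $H_k'=D_k/(1+\gamma_kD_k)$. By Price's formula, the map $C_{kl}\mapsto R_{kl}M_{kl}$ has derivative $R_{kl}\mathbb E[H_k'H_l']\ge0$. Since $r_{bk}<1/a_k$, we have $R_{kk}<\gamma_k/a_k$. Since $H_k'\le1/\gamma_k$, we have $\mathbb E[H_k'^2]\le a_k/\gamma_k$. By Cauchy–Schwarz, the derivative is at most
$$
\big(R_{kk}\mathbb E[H_k'^2]\big)^{1/2}\big(R_{ll}\mathbb E[H_l'^2]\big)^{1/2}<1.
$$
Thus $C_{kl}$ is also unique.

### C.2 Removing two training points

Let $\Pi_0,\Pi_1,\Pi_2$ project onto the span of $\beta^*$, its orthogonal complement in the head, and the tail. Let $X$ be the design matrix. Since $\|S\|=O(1/n)$ and $p=O(n)$, the norm $\|X\|$ is bounded by a constant with probability tending to one. Define
$$
\hat h_{ik}=\rho'(x_i^\top\hat\beta_k)-y_i,\qquad
\hat D_{ik}=\rho''(x_i^\top\hat\beta_k),\qquad
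A_k=\mu_kI+\sum_i\hat D_{ik}x_ix_i^\top .
$$
Stationarity reads
$$
\mu_k\hat\beta_k=-\sum_i\hat h_{ik}x_i, \tag{6}
$$
so $\|\hat\beta_k\|=O_P(\sqrt n)$. Let $\hat\theta$ collect, for $b=1,2$, the statistics
$$
\hat\alpha_k=\frac{\beta^{*\top}\hat\beta_k}{\|\beta^*\|^2},\qquad
\hat C^b_{kl}=\hat\beta_k^\top S\Pi_b\hat\beta_l,\qquad
\hat\gamma_{bk}=\operatorname{tr}(S\Pi_bA_k^{-1}).
$$
All of them are $O_P(1)$.

Mark with a circle the quantities computed without points $1$ and $2$. Fix $k$ and drop it. For $j=1,2$, set
$$
B=(A^\circ)^{-1},\qquad\gamma^\circ=\gamma_1^\circ+\gamma_2^\circ,\qquad u_j=x_j^\top\beta^\circ,\qquad e_j=h_{\gamma^\circ}(y_j,u_j),
$$
and let $\Delta=-B(e_1x_1+e_2x_2)$. Note that $|e_j|\le1$, $\|B\|\le1/\mu$ and $\|\Delta\|=O_P(1)$.

Given the reduced data, $x_1$ and $x_2$ are independent $\mathcal N(0,S)$ vectors. Hence, for $i,j,b\in\{1,2\}$,
$$
x_i^\top\Pi_bBx_j=\mathbf 1\{i=j\}\gamma_b^\circ+o_P(1),\qquad
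\|\Pi_0x_i\|=o_P(1),\qquad
\|X^\circ Bx_j\|_\infty=o_P(1). \tag{7}
$$
The first estimate holds because the conditional variance is $O(1/n)$. The last holds because each coordinate is conditionally Gaussian with variance at most $\|X^\circ\|^2\|S\|/\mu^2$.

By (7), $x_j^\top(\beta^\circ+\Delta)=T_{\gamma^\circ}(y_j,u_j)+o_P(1)$. At $\beta^\circ+\Delta$, the two removed losses therefore have total gradient $e_1x_1+e_2x_2+o_P(1)$, with the error measured in Euclidean norm. By Taylor's theorem, the reduced objective has gradient $A^\circ\Delta=-(e_1x_1+e_2x_2)$ there, up to an error of norm at most
$$
\|X^\circ\|\,\|X^\circ\Delta\|_\infty\,\|X^\circ\Delta\|_2=o_P(1).
$$
The full gradient is thus $o_P(1)$, and strong convexity gives $\|\hat\beta-\beta^\circ-\Delta\|=o_P(1)$. In particular,
$$
x_j^\top\hat\beta=T_{\gamma^\circ}(y_j,u_j)+o_P(1),\qquad
x_j^\top\Pi_b\hat\beta=x_j^\top\Pi_b\beta^\circ-\gamma_b^\circ e_j+o_P(1). \tag{8}
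$$

We also have $\|X^\circ(\hat\beta-\beta^\circ)\|_\infty=o_P(1)$, so
$$
\Big\|A-A^\circ-\sum_{j\le2}\hat D_jx_jx_j^\top\Big\|=o_P(1). \tag{9}
$$
Together with (7), this gives $ABx_j=(1+\gamma^\circ\hat D_j)x_j+o_P(1)$, and hence
$$
x_j^\top\Pi_bA^{-1}x_j=\frac{\gamma_b^\circ}{1+\gamma^\circ\hat D_j}+o_P(1). \tag{10}
$$

Finally, $\hat\theta-\theta^\circ=o_P(1)$. For $\hat\alpha$ and $\hat C^b$, this follows from $\|\hat\beta-\beta^\circ\|=O_P(1)$. For $\hat\gamma_b$, it follows from (9), because the rank-two term changes the trace by $O_P(1/n)$.

### C.3 The limiting equations

Let $w_i$ collect, over all $b\in\{1,2\}$ and $k\le K$, the quantities
$$
x_i^\top\beta^*,\qquad\hat h_{ik},\qquad\hat D_{ik},\qquad x_i^\top\Pi_b\hat\beta_k,\qquad x_i^\top\Pi_bA_k^{-1}x_i .
$$
For a parameter $\theta=(\alpha,C^1,C^2,(\gamma_{bk}))$, take independent $G^b\sim\mathcal N(0,C^b)$, and put $G=G^1+G^2$ and $\gamma_k=\gamma_{1k}+\gamma_{2k}$. Let $\nu_\theta$ be the law of the corresponding quantities
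$$
Z,\qquad H_k,\qquad D_k,\qquad G^b_k-\gamma_{bk}H_k,\qquad\frac{\gamma_{bk}}{1+\gamma_kD_k}.
$$
This law is continuous in $\theta$.

The components $\Pi_0x_j,\Pi_1x_j,\Pi_2x_j$ are independent, and $y_j$ depends only on the first. By (8) and (10), $w_1$ and $w_2$ are therefore within $o_P(1)$ of variables that are conditionally independent with law $\nu_{\theta^\circ}$, given the reduced data. For bounded Lipschitz $g$, exchangeability yields
$$
\mathbb E\Big(\frac1n\sum_ig(w_i)-\nu_{\hat\theta}(g)\Big)^2
=\mathbb E\prod_{j=1}^2\big(g(w_j)-\nu_{\theta^\circ}(g)\big)+o(1)\longrightarrow0. \tag{11}
$$

From (6) and $\operatorname{tr}\Pi_b=\operatorname{tr}(\Pi_bA_k^{-1}A_k)$ we obtain the exact identities
$$
\begin{aligned}
\mu_k\|\beta^*\|^2\hat\alpha_k&=-\sum_i\hat h_{ik}\,x_i^\top\beta^*,\\
\mu_k\hat\beta_k^\top\Pi_b\hat\beta_l&=-\sum_i\hat h_{ik}\,x_i^\top\Pi_b\hat\beta_l,\\
\operatorname{tr}\Pi_b&=\mu_k\operatorname{tr}(\Pi_bA_k^{-1})+\sum_i\hat D_{ik}\,x_i^\top\Pi_bA_k^{-1}x_i .
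\end{aligned}
$$
Divide each by $n$. The squares of the summands have average $O_P(1)$, so (11) extends to these sums by truncation. Every weak limit point $\theta$ of the tight sequence $\hat\theta$ therefore satisfies, almost surely, the first equation of (1) together with
$$
\frac{\mu_k}{s_b}C^b_{kl}=-a_kC^b_{kl}+\gamma_{bl}M_{kl},\qquad
\kappa_b=\Big(\frac{\mu_k}{s_b}+a_k\Big)\gamma_{bk}.
$$
Here we used Stein's lemma in the form $\mathbb E[H_kG^b_l]=a_kC^b_{kl}$.

These equations say that $\gamma_{bk}=\kappa_br_{bk}$ and $C^b_{kl}=\kappa_br_{bk}r_{bl}M_{kl}$. Summing over $b$ gives (1). A solution thus exists, and by uniqueness $\hat\theta$ converges in probability to the corresponding parameter.

### C.4 The covariance is nonsingular

Average over $Y$ and apply Stein's lemma in $Z$ to the first equation of (1). This gives
$$
(\mu_k+Na_k)\alpha_k=N\,\mathbb E\big[\rho''(Z)\big(h_{\gamma_k}(0,U_k)-h_{\gamma_k}(1,U_k)\big)\big].
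$$
The difference of residuals lies in $(0,2)$, so $0<\alpha_k\le N/(2\mu_k)$.

Next, subtracting two instances of (6) gives
$$
|\mu_k-\mu_l|\,\|\hat\beta_k\|\le\big(\mu_l+\|X\|^2/4\big)\|\hat\beta_k-\hat\beta_l\| .
$$
Since $\|\hat\beta_k\|\ge|\hat\alpha_k|\,\|\beta^*\|$ and the eigenvalues of $nS$ are bounded below, for $k\ne l$ we have
$$
\mathbb E(U_k-U_l)^2=\lim\,(\hat\beta_k-\hat\beta_l)^\top S(\hat\beta_k-\hat\beta_l)>0 .
$$

The support of $U$ is thus a linear subspace that contains the positive vector $\alpha$ and lies in no hyperplane $\{u_k=u_l\}$. It therefore contains a vector $v$ with distinct positive coordinates.

Suppose that $\sum_kc_kH_k=0$ almost surely. Since $\Pr(Y=0\mid U)>0$, continuity gives $\sum_kc_kh_{\gamma_k}(0,-tv_k)=0$ for all $t$. But $h_{\gamma_k}(0,-tv_k)\sim e^{-tv_k}$ as $t\to\infty$, and these decay rates are distinct. Hence $c=0$. The $H_k$ are linearly independent, and (4) gives $C\succ0$.

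### C.5 Advantage and test error

The training distribution is invariant under rotations of the ranges of $\Pi_1$ and $\Pi_2$, and the estimators rotate with the data. Given a non-member $x$, its output vector therefore has the same law as
$$
\Big(\hat\alpha_k\,x^\top\beta^*+\sum_{b=1}^2\frac{\|\Pi_bx\|}{\|\Pi_bx'\|}\,x'^\top\Pi_b\hat\beta_k\Big)_{k\le K},
$$
where $x'$ is an independent feature vector. The ratios tend to one in probability. Given the data, $(\sum_bx'^\top\Pi_b\hat\beta_k)_k$ has law $\mathcal N(0,\hat C^1+\hat C^2)$. So the conditional output law given $(x,y)$ is within $o_P(1)$ of $P^0_{x^\top\beta^*}$ in bounded-Lipschitz distance.

For a member, apply the same argument to the reduced estimators and then use (8). The conditional output law is within $o_P(1)$ of $P^1_{x^\top\beta^*,y}$.

The convolution of an indicator function with $\mathcal N(0,\tau^2I)$ is bounded and $1/\tau$-Lipschitz. After the output noise is added, both approximations therefore hold in total variation, and
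$$
\mathrm{Adv}_{n,\tau}\to\mathbb E\,\mathrm{TV}\big(P^1_{Z,Y}*\mathcal N(0,\tau^2I),\ P^0_Z*\mathcal N(0,\tau^2I)\big).
$$
Both limiting laws have densities, so the right side tends to $\mathbb E\,\mathrm{TV}(P^1_{Z,Y},P^0_Z)$ as $\tau\downarrow0$. The test error claim follows from the convergence of $\hat\theta$ and the fact that $U_k$ has no atom at zero. ∎

## D Proofs of Theorems 1 and 2

Fix $(z,y)$, and let $\pi_0,\pi_1$ be the densities of $P^0_z,P^1_{z,y}$. The map $T(u)=(T_{\gamma_k}(y,u_k))_k$ is a diffeomorphism of $\mathbb R^K$. Its Jacobian is diagonal with entries $1/(1+q_k)$, where $q_k=\gamma_k\rho''(T_{\gamma_k}(y,u_k))$. Thus
$$
\pi_1(T(u))=\pi_0(u)\prod_k(1+q_k). \tag{12}
$$

### D.1 Proof of Theorem 1

A member's output is $T(U)=\alpha Z+G-\Gamma H$. By (12), the log-likelihood ratio at this point is
$$
\frac12H^\top\Gamma C^{-1}\Gamma H-G^\top C^{-1}\Gamma H+\sum_k\log(1+\gamma_kD_k).
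$$
Stein's lemma gives $\mathbb E[(C^{-1}G)_kH_k]=a_k$. Taking expectations proves the equality in (3).

The function $q\mapsto\log(1+q)-q/(1+q)$ vanishes at zero and has derivative in $[0,q]$ for $q\ge0$. Since $\gamma_kD_k\le\gamma_k/4$, we get $0\le J_k\le\gamma_k^2/32$.

By (4), Cauchy–Schwarz and the equation for $\gamma_k$,
$$
c^\top Cc\ \ge\ \frac1\kappa\Big\|\sum_b\kappa_b\sum_kc_kr_{bk}H_k\Big\|^2=\frac1\kappa\,c^\top\Gamma M\Gamma c .
$$
Hence $\operatorname{tr}(C^{-1}\Gamma M\Gamma)\le K\kappa$. If $s_1=s_2$, then $r_{1k}=r_{2k}$ and equality holds for every $c$. Additivity follows because $J_k$ depends only on $\mu_k$. ∎

### D.2 Proof of Theorem 2

We use the inequality $1-\mathrm{TV}=\int\min(\pi_0,\pi_1)\le\int\sqrt{\pi_0\pi_1}$. We bound the last integral with the midpoint map familiar from displacement convexity (McCann, 1997).

Let $\psi(u)=(u+T(u))/2$. This is a diffeomorphism with diagonal Jacobian entries $(2+q_k)/(2+2q_k)$. By (12) and the log-concavity of $\pi_0$,
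$$
\begin{aligned}
\int\sqrt{\pi_0\pi_1}
&=\int\sqrt{\pi_0(u)\,\pi_0(T(u))}\ \prod_k(1+q_k)^{-1/2}\,du\\
&\le\int\pi_0(\psi(u))\prod_k(1+q_k)^{-1/2}\,du\\
&=\int\pi_0(v)\prod_k\frac{2\sqrt{1+q_k}}{2+q_k}\,dv,
\end{aligned}
$$
where $v=\psi(u)$ in the last line. Each factor satisfies
$$
\frac{2\sqrt{1+q}}{2+q}=\Big(1-\frac{q^2}{(2+q)^2}\Big)^{1/2}\le\exp\Big(-\frac{q^2}{2(2+q)^2}\Big).
$$

From (1) and $0<a_k\le1/4$,
$$
\frac1{\mu_++N/4}\le\gamma_k\le\frac{1+\eta}{\mu_-}.
$$
Also $|T_{\gamma_k}(y,u_k)-v_k|\le\gamma_k/2$, so
$$
\tfrac14\gamma_ke^{-|v_k|-\gamma_k/2}\le q_k\le\tfrac14\gamma_k .
$$
The $k$th factor is therefore at most $\exp(-ce^{-2|v_k|})$, where $c>0$ depends only on the ensemble and the interval. Averaging over $(Z,Y)$ and applying Jensen's inequality gives
$$
\begin{aligned}
1-\mathrm{Adv}&\le\mathbb E\exp\Big(-c\sum_ke^{-2|U_k|}\Big)
\le\frac1K\sum_k\mathbb E\exp\big(-cKe^{-2|U_k|}\big)\\
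&\le e^{-c\sqrt K}+\max_k\Pr\big(|U_k|>\tfrac14\log K\big).
\end{aligned}
$$
Each $U_k$ is a centered Gaussian. By Proposition 1 and (1), its variance is at most
$$
\bar v=\frac{\sigma_\beta^2N^2/4+\sum_b\kappa_bs_b^2}{\mu_-^2}.
$$
The last probability is thus at most $2\exp(-\log^2K/(32\bar v))$, which proves the theorem. ∎

## E Proof of Theorem 3

Constants in this appendix depend only on $\sigma_\beta,\eta,K$, the $\zeta_k$, and any bounds explicitly assumed. Put
$$
t=\mu/N\to0,\qquad\Theta=\frac{N^{2K-1}}{\mu^{2K}}=\frac1{Nt^{2K}},
$$
so that $\Lambda=\min\{\kappa,\Theta\}$.

### E.1 Expansion of the fixed point

We have $\gamma_k\le(1+\eta)/\mu_k\to0$. The origin is feasible in (5) and $\ell$ is $1$-Lipschitz, so $\mathbb E\,\ell(Y,U_k)\le\log2+\gamma_k$. On the other hand,
$$
\mathbb E\,\ell(Y,U_k)\ge\mathbb E\big[\rho'(-|Z|)\,|U_k|\big].
$$
The right side is a fixed norm of the pair $(\alpha_k,\sqrt{C_{kk}})$. Hence $U_k$ has bounded variance, and $a_k$ is bounded away from zero. It follows that $C_{kk}\le\gamma_k/a_k\to0$, and so
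$$
\varepsilon:=\max_k\big(\gamma_k+\sqrt{C_{kk}}\big)\to0 .
$$
We also have $C_{kk}\le1/(Na_k^2)+\eta^2/(\kappa_2\mu_k^2)$. Since $\kappa_2=\kappa-1/N$,
$$
\varepsilon=O(N^{-1/2}+\mu^{-1})\quad\text{whenever $\kappa$ is bounded away from zero.} \tag{13}
$$

For $s$ near zero, let $\bar\alpha(s)$ solve
$$
s\sigma_\beta^2\alpha+\mathbb E\big[Z(\rho'(\alpha Z)-\rho'(Z))\big]=0. \tag{14}
$$
By the implicit function theorem, $\bar\alpha$ is smooth, with $\bar\alpha(0)=1$ and $\bar\alpha'(0)=-\sigma_\beta^2/\mathbb E[Z^2\rho''(Z)]\ne0$. Define a smooth curve in $L^2$ by
$$
F(s)=\frac{\rho'(\bar\alpha(s)Z)-Y}{s+\mathbb E\rho''(\bar\alpha(s)Z)} .
$$

Since $\|T_{\gamma_k}(Y,U_k)-\alpha_kZ\|\le\varepsilon$,
$$
\|H_k-(\rho'(\alpha_kZ)-Y)\|=O(\varepsilon),\qquad a_k=\mathbb E\rho''(\alpha_kZ)+O(\varepsilon).
$$
By (1), $\alpha_k$ therefore solves (14) at $s=\zeta_kt$ up to an error $O(\varepsilon)$. The derivative of (14) in $\alpha$ is bounded below on bounded sets, uniformly over $s\ge0$. Using also $r_{1k}=1/(\zeta_kt+a_k)$, we obtain
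$$
\alpha_k=\bar\alpha(\zeta_kt)+O(\varepsilon),\qquad\|r_{1k}H_k-F(\zeta_kt)\|=O(\varepsilon). \tag{15}
$$
In particular $U_k\to Z$ in $L^2$. This proves part (a).

### E.2 Upper bound on the leakage

**Lemma 1.** *There is $c_0>0$ such that $\|\sum_kc_kF(\zeta_kt)\|\ge c_0t^{K-1}\|c\|$ for all $c\in\mathbb R^K$ and all sufficiently small $t>0$.*

*Proof.* Let $E_0=\rho'(Z)-Y$ and $E_j=Z^j\rho^{(j+1)}(Z)$ for $j\ge1$. These variables are linearly independent. Indeed, $E_0$ is nonzero and orthogonal to all functions of $Z$, while $z^j\rho^{(j+1)}(z)\sim z^je^z$ as $z\to-\infty$.

The derivative $F^{(j)}(0)$ is a linear combination of $E_0,\dots,E_j$ in which $E_j$ has coefficient $\bar\alpha'(0)^j/\mathbb E\rho''(Z)\ne0$. So $F(0),\dots,F^{(K-1)}(0)$ are linearly independent. By Taylor's theorem,
$$
\sum_kc_kF(\zeta_kt)=\sum_{j<K}\frac{t^j}{j!}\Big(\sum_kc_k\zeta_k^j\Big)F^{(j)}(0)+O(t^K\|c\|).
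$$
The Vandermonde matrix $(\zeta_k^j)$ is invertible. The sum on the right therefore has norm at least a constant times $t^{K-1}\|c\|$, which dominates the remainder. ∎

Theorem 1 gives, at every width,
$$
L\le K\kappa/2+o(1). \tag{16}
$$

Now suppose that $\kappa$ is bounded away from zero and $\Theta$ is bounded. Then $N^{-1/2}=O(t^K)$, and so $\mu^{-1}=1/(Nt)=O(t^{2K-1})=O(t^K)$. By (13), $\varepsilon=O(t^K)$. Keeping only the head term in (4), and applying (15) and Lemma 1, we get
$$
\lambda_{\min}(C)\ge\frac{c_0^2\,t^{2K-2}}{4N}
$$
for large $N$. Since $\operatorname{tr}(\Gamma M\Gamma)\le\|\gamma\|^2=O(\mu^{-2})$, formula (3) gives
$$
L=O\Big(\frac N{\mu^2t^{2K-2}}\Big)+o(1)=O(\Theta)+o(1). \tag{17}
$$

Pass to subsequences on which $\kappa$ and $\Theta$ converge in $[0,\infty]$. Then (16) and (17) show that $L\to0$ if $\Lambda\to0$, and that $L$ is bounded if $\Lambda$ is bounded. By (2), the advantage tends to zero in the first case and stays away from one in the second.

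### E.3 The attack

Suppose that $\Lambda$ is bounded away from zero, so that (13) applies. Take the divided-difference weights $c_k=\prod_{l\ne k}(\zeta_k-\zeta_l)^{-1}$. They satisfy
$$
\sum_kc_k\zeta_k^j=0\quad(0\le j\le K-2),\qquad
\bar c:=\sum_k\frac{c_k}{\zeta_k}=\frac{(-1)^{K-1}}{\prod_k\zeta_k}\ne0 .
$$
The adversary computes the score
$$
\Psi=\mu\sum_kc_k\Big(\frac{f_k}{\alpha_k}-z\Big),\qquad z=x^\top\beta^* .
$$
For $K\ge2$ the weights sum to zero, so $z$ cancels.

For a non-member, $\Psi$ equals $W:=\mu\sum_kc_kG_k/\alpha_k$. This is a centered Gaussian independent of $(Z,Y)$. By (4),
$$
\operatorname{Var}W=\mu^2\sum_b\kappa_b\Big\|\sum_k\frac{c_kr_{bk}H_k}{\alpha_k}\Big\|^2 .
$$
For $b=1$, use (15) and expand the smooth curve $F/\bar\alpha$ at zero. The weights cancel all terms of degree below $K-1$, so the norm is $O(t^{K-1}+\varepsilon)$. By (13), the head contributes
$$
O\Big(\frac{\mu^2}N\big(t^{2K-2}+N^{-1}+\mu^{-2}\big)\Big)=O(1/\Theta)+o(1).
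$$
For $b=2$, the bound $r_{2k}\le\eta/(\kappa_2\mu_k)$ gives a contribution $O(1/\kappa_2)$. Hence
$$
\operatorname{Var}W=O(1/\Lambda)+o(1). \tag{18}
$$

For a member, $\Psi=W-\mu\sum_kc_k\gamma_kH_k/\alpha_k$. Since $s_2=\eta/\kappa_2$ is bounded,
$$
\mu\gamma_k=t\,r_{1k}+\frac{\eta\mu}{\zeta_k\mu+s_2a_k}\longrightarrow\frac\eta{\zeta_k}.
$$
Also $\alpha_k\to1$ and $H_k\to\rho'(Z)-Y$ in $L^2$. A member's score is therefore
$$
\Psi=W+\eta\bar c\,\big(Y-\rho'(Z)\big)+o_P(1). \tag{19}
$$

If $\Lambda\to\infty$, then $W\to0$ in probability by (18), while $Y-\rho'(Z)\ne0$ almost surely. Thresholding $|\Psi|$ at a level that tends to zero sufficiently slowly gives advantage tending to one.

If $\Lambda$ is only bounded away from zero, pass to any subsequence on which $\operatorname{Var}W$ converges. By (19), the member and non-member scores converge in distribution to laws with different variances. Total variation is lower semicontinuous under weak convergence, so the advantage stays away from zero.

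Applying these conclusions and those of E.2 along subsequences proves both equivalences (b) and (c). Corollary 1 follows by substituting $\Theta=N^{2K(1-\omega)-1}$. The two-model score in Section 4 is $-\Psi$ with $(\zeta_1,\zeta_2)=(1,2)$. ∎

### E.4 Prediction variance of wide and narrow models

Let $\bar a=\mathbb E\rho''(Z)$. By E.1, both $a_k$ and $M_{kk}$ tend to $\bar a$. The head therefore contributes $(1+o(1))/(N\bar a)$ to $C_{kk}$.

If $\kappa\to\infty$ and $\mu$ is at least of order $\sqrt N$, the tail contributes at most $\eta^2/(\kappa_2\mu_k^2)=o(1/N)$. Thus $C_{kk}\sim1/(N\bar a)$.

If instead $p/d=\phi$ is fixed, then $\kappa_2=(\phi-1)/N$ and $\mu/s_2\to0$. Hence $r_{2k}\to1/\bar a$ and $C_{kk}\sim\phi/(N\bar a)$, as stated in Section 4.
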